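\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BV}{\mathrm{BV}^{(2)}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\def\V#1{{\boldsymbol{#1}}}
\def\M#1{{\mathbf{#1}}}

\title{The Outer Norm Determines the Capacity of\\ Deep Spline Networks with a Controlled Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziznejad, Gupta, Campos, and Unser bound the Lipschitz constant of a network with trainable activations by a product over its layers. Each factor is the Frobenius norm of the weights times an $\ell_p$ outer norm of the $\BV$ norms of the activations. We ask how many functions this bound admits when the architecture is left free. In input dimension $d$, the networks of all depths and widths whose bound is at most one have metric entropy $\min(\epsilon^{-2},d^{2/(p+2)}\epsilon^{-2p/(p+2)})$, up to logarithmic factors. The upper estimate holds in every dimension, and the lower one once $d$ exceeds a multiple of $\log(1/\epsilon)$. The outer norm thus sets the rate of learning. For $M$ samples and $\log M\lesssim d\le\sqrt M$, the minimax risk is $d^{1/2}M^{-3/4}$ with the $\ell_1$ outer norm and $d^{1/3}M^{-2/3}$ with the $\ell_2$ outer norm, again up to logarithms. The smallest $\ell_1$ bound of a network that fits $M$ random labels is about $M^{3/2}/d$, although an interpolant with Lipschitz constant $8$ exists. To remove the dependence on depth, we prove that, after $O(\log^2(1/\epsilon))$ layers, all hidden states lie within $\epsilon$ of $O(\log(1/\epsilon))$ curves.
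\end{abstract}

\section{Introduction}

A regularizer helps in supervised learning to the extent that few functions have a small penalty. The usual way of counting these functions is the metric entropy, the logarithm of the number of balls of radius $\epsilon$ that are needed to cover them. It governs both the error of estimation from $M$ noisy samples and the penalty that must be paid to memorize noise.

For neural networks with a fixed activation, such counts are known for several norms of the weights. A product of Frobenius norms controls the Rademacher complexity at any width \cite{NTS}. Golowich, Rakhlin, and Shamir obtained the order $\sqrt{L/M}$ at depth $L$ and, up to logarithms, the order $M^{-1/4}$ uniformly in the depth \cite{GRS}. Sellke removed the factor $\sqrt L$ except when the weight matrices are close to rank one \cite{Sellke}. For path norms, Barron and Klusowski \cite{BK} and, for a broad family of activations, Nakhleh and Nowak \cite{NN} proved entropy bounds of order $\epsilon^{-2}$, up to logarithms and a factor that grows with the depth. In high dimension, this exponent and the associated regression rate $M^{-1/2}$ are nearly attained by one hidden layer \cite{SX,PN}.

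Smaller exponents call for sparsity. The $\ell_r$-hull of a finite dictionary, with $r<1$, is learned at the rate $M^{-(1-r/2)}$ up to logarithms \cite{WPGY}. Zhang and Wang showed that weight decay produces such a hull when many subnetworks of a prescribed size are placed in parallel \cite{ZW}. Schatten quasi-norms of the weights have also been considered \cite{LAL}. These guarantees depend on the size of the dictionary, of the subnetworks, or of the network.

Trainable activations come with their own regularizers. Unser penalized their second-order total variation and showed that this leads to linear splines \cite{Unser}. Aziznejad, Gupta, Campos, and Unser completed this seminorm to the $\BV$ norm and derived a bound on the Lipschitz constant of the whole network \cite{AGCU}; see \cite{NGBU,Duc} for later work with explicit slope constraints. In \cite[Proposition 3 and Remark 1]{AGCU}, the norms of the activations of a layer are combined by an $\ell_p$ \emph{outer norm}. The authors note that any $p$ is admissible, by the equivalence of norms in finite dimension. They prefer $p=1$, which gives a sparser network than $p=2$ with a similar accuracy in their experiment. They also point out that a small bound and a small Lipschitz constant are different goals. This leaves a natural question: what does the bound itself control, and does the answer depend on the outer norm?

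In this paper, we answer the question without restricting the depth, the widths, or the number of knots. The new elements are the following.
\begin{itemize}
\item We determine, up to logarithms, the metric entropy of the set of all networks with a given bound, for every outer norm and for input dimensions that are at least logarithmic (Theorem \ref{Thm:Entropy}). The exponent is $2p/(p+2)$, which equals $2/3$ for $p=1$ and $1$ for $p=2$. We know of no earlier exponent below $2$ for a norm-based class of multivariate networks that holds uniformly in depth and width.
\item We deduce the smallest bound with which random labels can be fitted (Theorem \ref{Thm:Labels}) and the minimax rate of regression (Theorem \ref{Thm:Rate}).
\item As a tool, we show that the hidden states collapse onto a few curves after $O(\log^2(1/\epsilon))$ layers (Theorem \ref{Thm:Collapse}). The reduction to one variable in \cite{GRS} takes about $\epsilon^{-2}$ layers.
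\end{itemize}

Section \ref{Sec:Prelim} fixes the notation. We study the hidden states in Section \ref{Sec:States} and the entropy in Section \ref{Sec:Entropy}. Section \ref{Sec:Learning} draws the consequences for learning. All proofs are in the Appendix.

\section{Preliminaries}\label{Sec:Prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B^d$ for the closed unit ball of $\R^d$. The letter $c$ stands for a positive absolute constant whose value may change between occurrences. In particular, it depends neither on $p$, nor on $d$, nor on the architecture.

The space $\BV(\R)$ consists of the functions $\sigma$ whose second derivative is a finite measure. The total variation of this measure is $\TV(\sigma)$, and the norm of \cite{AGCU} is
\begin{equation}
\|\sigma\|_{\BV}=\TV(\sigma)+|\sigma(0)|+|\sigma(1)|.
\end{equation}
A network with layer descriptor $(N_0,\ldots,N_L)$, where $N_0=d$ and $N_L=1$, has the \emph{states}
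\begin{equation}
\V z_0(\V x)=\V x,\qquad \V z_l(\V x)=\V\sigma_l\big(\M W_l\V z_{l-1}(\V x)\big)\in\R^{N_l},
\end{equation}
and computes $f=\V z_L$. The rows of $\M W_l$ are $\M w_{n,l}^T$, and $\V\sigma_l$ applies $\sigma_{n,l}\in\BV(\R)$ to the $n$th coordinate. For $p\in[1,\infty]$, let $\|\V\sigma_l\|_{\BV,p}$ be the $\ell_p$ norm of the vector $(\|\sigma_{n,l}\|_{\BV})_n$. The \emph{Lipschitz bound} of the network is
\begin{equation}\label{Eq:Cp}
C_p=\prod_{l=1}^L\|\M W_l\|_F\,\|\V\sigma_l\|_{\BV,p}.
\end{equation}
The quantity $C_1$ is called $C_E$ in \cite{AGCU}. The function $f$ is $C_p$-Lipschitz for every $p$, because $\V\sigma_l$ has Lipschitz constant at most $\max_n\|\sigma_{n,l}\|_{\BV}$.

Our object of study is the set $\cF_p$ of the functions on $B^d$ that satisfy $|f(\V 0)|\le1$ and are computed by a network, \emph{of any depth and any widths}, with $C_p\le1$. Its elements are bounded by $2$. By rescaling the last activation, one sees that $C\cF_p$ corresponds to the conditions $C_p\le C$ and $|f(\V 0)|\le C$.

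We denote by $\cN(\cG,\|\cdot\|,\epsilon)$ the least number of balls of radius $\epsilon$ that cover a set $\cG$. Given points $\V x_1,\ldots,\V x_M$, the empirical norm is defined by $\|f\|_M^2=M^{-1}\sum_mf(\V x_m)^2$. Our results are expressed with the two functions
\begin{equation}\label{Eq:HQ}
H_p(\epsilon)=\epsilon^{-2}\min(1,d\epsilon^2)^{2/(p+2)},\qquad Q_p(M)=\sqrt M\max(1,M/d)^{1/p}.
\end{equation}
They are related by $H_p(1/Q_p(M))=M$. Moreover,
\begin{equation}\label{Eq:Scale}
t^{-2}H_p(\epsilon)\le H_p(t\epsilon)\le t^{-2/3}H_p(\epsilon),\qquad t\ge1,
\end{equation}
so that $\epsilon^{-2/3}\le H_p(\epsilon)\le\epsilon^{-2}$ for $\epsilon\le1$.

\section{Hidden States of Normalized Networks}\label{Sec:States}

The $\BV$ norm singles out the points $0$ and $1$. We work instead with the shift-invariant seminorm
\begin{equation}
V(\sigma)=\tfrac12\left(\TV(\sigma)+|\sigma'(-\infty)|+|\sigma'(+\infty)|\right).
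\end{equation}
We set $\cA=\{\rho\in\BV(\R):\rho(0)=0,\ V(\rho)\le1\}$. This set is preserved by the dilations $\rho\mapsto a\rho(\cdot/a)$ with $a>0$. It contains the ramp $\kappa_I(t)=\int_0^t\mathbf 1_I(s)\,\mathrm ds$ of every interval $I$. Proposition \ref{Prop:V}, proved in Appendix \ref{App:V}, collects the properties that we need.

\begin{proposition}\label{Prop:V}
Let $\sigma,g\in\BV(\R)$.
\begin{enumerate}[label=(\roman*)]
\item The function $\sigma$ is $V(\sigma)$-Lipschitz, and $V(\sigma)\le\|\sigma\|_{\BV}$.
\item If $\sigma$ is continuously differentiable and $t$ lies between $t_1$ and $t_2$, then
\[
|\sigma'(t_1)-\sigma'(t_2)|\le V(\sigma),\qquad|\sigma'(t_1)+\sigma'(t_2)-\sigma'(t)|\le V(\sigma).
\]
\item Each element of $\cA$ is a locally uniform limit of convex combinations of the functions $\pm\kappa_I$.
\item $V(\sigma\circ g)\le V(\sigma)V(g)$.
\end{enumerate}
\end{proposition}

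Item (iv) is a form of a known phenomenon. See Savar\'e's work on the positive part of a function \cite{Savare} and the univariate depth saturation of ReLU networks in \cite{NN}.

We call a network \emph{normalized} if $\|\M W_l\|_F\le1$ and $\sigma_{n,l}\in\cA$ for all $n$ and $l$. Its layers are then $1$-Lipschitz, fix the origin, and map unit balls into unit balls. We call it \emph{$p$-normalized} if, in addition, $\|(V(\sigma_{n,l}))_n\|_p\le1$ for each $l$.

\begin{proposition}\label{Prop:Norm}
\begin{enumerate}[label=(\roman*)]
\item If $f\in\cF_p$, then $f-f(\V 0)$ is computed by a $p$-normalized network.
\item In a normalized network, replace the state of a layer $k$ by $\V y+s\V u$, where $|\V u|\le1$ and $s\in\R$. Then, for $l\ge k$ and $|\V b|\le1$, the function $s\mapsto\V b^T\V z_l$ has seminorm $V$ at most $1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{App:Norm}. By (ii), the image of a straight segment is a curve of bounded second-order variation, however many layers it traverses. Theorem \ref{Thm:Collapse} says that a few such curves account for all the states.

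\begin{theorem}\label{Thm:Collapse}
For each $\epsilon\in(0,1)$, there is an integer $T\le c\log^2(e/\epsilon)$ with the following property. In every normalized network with at least $T$ layers, one can choose at most $c\log(e/\epsilon)$ segments, each in the unit ball of some layer $l\le T$, such that every state $\V z_T(\V x)$ with $\V x\in B^d$ is within distance $\epsilon$ of the image in layer $T$ of one of these segments.
\end{theorem}

The starting point is the observation of \cite{GRS} that a matrix of unit Frobenius norm either contracts or is close to rank one. Replacing it by a rank-one matrix makes an error that decays only polynomially with the depth. In Appendix \ref{App:Collapse}, we keep the matrices and use an invariant cone, as in hyperbolic dynamics. Proposition \ref{Prop:V}(ii) is what makes the cone invariant in spite of the activations.

\section{Metric Entropy}\label{Sec:Entropy}

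The outer norm enters through H\"older's inequality. Each neuron has incoming weights in $\ell_2$, an activation in $\ell_p$, and outgoing weights in $\ell_2$. The contributions of the neurons of a layer are therefore summable with the power $r$, where
\begin{equation}\label{Eq:r}
\frac1r=\frac12+\frac1p+\frac12.
\end{equation}
For finite $p$, we have $r<1$. The difficulty is to use this sparsity in all layers without losing a constant factor in each of them. This is done in Appendix \ref{App:Depth}.

\begin{proposition}\label{Prop:Depth}
For $T\ge1$, let $\cG_T$ be the set of the functions $\V b^T\V z_l$, where $|\V b|\le1$, $l\le T$, and $\V z_l$ is a state of a $p$-normalized network. For any $M$ points of $B^d$ and any $\epsilon\in(0,1)$,
\begin{equation}\label{Eq:Depth}
\log\cN(\cG_T,\|\cdot\|_M,\epsilon)\le c\,T^4\log^3(eM/\epsilon)\,H_p(\epsilon).
\end{equation}
\end{proposition}

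The lower bound on the entropy comes from a network with one hidden layer that has both few neurons and small weights.

\begin{proposition}\label{Prop:Fit}
Let $M\ge2$ and $c_0\log M\le d\le M$, where $c_0$ is a sufficiently large absolute constant. Draw $\V x_1,\ldots,\V x_M$ independently and uniformly from the unit sphere of $\R^d$. With probability at least $1-2e^{-d/c}$, their mutual distances are at least $1$ and every $\V y\in\{\pm1\}^M$ is interpolated by a network with descriptor $(d,N,1)$, values in $[-1,1]$, and
\[
N\le c\,(M/d)\log^3M,\qquad C_p\le c\,Q_p(M)\log^5M.
\]
\end{proposition}

The closest earlier result is the harmonic network of Bubeck, Eldan, Lee, and Mikulincer \cite{BELM}. It has a comparable size and total weight, and it approximately fits most of the labels when $M$ is polynomial in $d$. We need dimensions as small as $\log M$, so Appendix \ref{App:Fit} gives a different construction. We can now state our main result, whose proof is in Appendix \ref{App:Entropy}.

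\begin{theorem}\label{Thm:Entropy}
Let $p\in[1,\infty]$, $d\ge1$, and $\epsilon\in(0,1)$. For every probability measure $P$ on $B^d$,
\begin{equation}\label{Eq:Upper}
\log\cN(\cF_p,L_2(P),\epsilon)\le c\,H_p(\epsilon)\log^{12}(e/\epsilon).
\end{equation}
If $d\ge c\log(e/\epsilon)$, then there is a probability measure $P$ on $B^d$ for which
\begin{equation}\label{Eq:Lower}
\log\cN(\cF_p,L_2(P),\epsilon)\ge\frac{H_p(\epsilon)}{c\log^{10}(e/\epsilon)}.
\end{equation}
The lower bound already holds for the networks with at most one hidden layer.
\end{theorem}

\begin{remark}
Some condition on $d$ is needed in \eqref{Eq:Lower}. For $d=1$, Proposition \ref{Prop:Norm} places $\cF_p$ in a ball of $\BV$, whose entropy has the exponent $1/2$. We do not determine the exact exponent for a fixed $d\ge2$ as $\epsilon\to0$. The constants and the powers of the logarithm have not been optimized.
\end{remark}

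\section{Consequences for Learning}\label{Sec:Learning}

\subsection{The Bound versus the Lipschitz Constant}

The law of robustness \cite{BLN,BS} says that a smooth fit of noisy labels requires many parameters. With enough neurons, such a fit exists. Theorem \ref{Thm:Labels}, proved in Appendix \ref{App:Labels}, shows that the bound \eqref{Eq:Cp} cannot certify it, whatever the architecture, and measures the gap.

\begin{theorem}\label{Thm:Labels}
Let $M$, $d$, and the points $\V x_m$ be as in Proposition \ref{Prop:Fit}. Let the labels $y_m$ be uniform random signs, independent of each other and of the points. With probability at least $1-3e^{-d/c}$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Every network with $M^{-1}\sum_m(f(\V x_m)-y_m)^2\le1/4$ has $C_p\ge Q_p(M)/(c\log^{18}M)$.
\item Some network interpolates the data with $C_p\le c\,Q_p(M)\log^5M$.
\item Some network interpolates the data and is $8$-Lipschitz on $B^d$.
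\end{enumerate}
\end{theorem}

Item (iii) is the construction of \cite[Section 3.2]{BLN}, which we include for comparison.

\subsection{Regression}

Suppose that $y_m=f_0(\V x_m)+e_m$ for $m=1,\ldots,M$, where $f_0\in\cF_p$, the inputs have a law $P$ on $B^d$, the noise variables $e_m$ are standard Gaussian, and all these variables are independent. The solution of $H_p(\epsilon)=M\epsilon^2$ is given by
\begin{equation}
\epsilon_M^2=M^{-1/2}\min\big(1,d/\sqrt M\big)^{1/(p+1)}.
\end{equation}

\begin{theorem}\label{Thm:Rate}
Let $M\ge2$. Let $\hat f\in\cF_p$ be an estimator whose mean squared training error is within $1/M$ of the infimum over $\cF_p$. Then, for all $P$ and $f_0$,
\begin{equation}
\E\|\hat f-f_0\|_{L_2(P)}^2\le c\,\epsilon_M^2\log^{12}(eM).
\end{equation}
If $d\ge c\log(eM)$, then there is a law $P$ such that every estimator $\tilde f$ satisfies
\begin{equation}
\sup_{f_0\in\cF_p}\E\|\tilde f-f_0\|_{L_2(P)}^2\ge\frac{\epsilon_M^2}{c\log^{10}(eM)}.
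\end{equation}
\end{theorem}

The proof is in Appendix \ref{App:Rate}. The theorem concerns training under a constraint on $C_p$. We do not claim the same rate for the additive penalty of \cite{AGCU}.

\subsection{Comparison of the Outer Norms}

Table \ref{Table:Rates} lists the three main cases. Outer norms that are equivalent on each fixed architecture have different exponents once the architecture is free. This quantifies the global sparsifying effect that was observed in \cite{AGCU}. Since $\cF_1\subset\cF_2\subset\cF_\infty$, the faster rate is obtained over a smaller class of targets.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\caption{Orders of magnitude, up to logarithms, when $d$ is at least logarithmic.}
\label{Table:Rates}
\centering
\begin{tabular}{c|ccc}
\hline\hline
Outer norm & Entropy ($d\le\epsilon^{-2}$) & Least bound for random labels ($d\le M$) & Minimax risk ($d\le\sqrt M$)\\
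\hline
$\ell_1$ & $d^{2/3}\epsilon^{-2/3}$ & $M^{3/2}/d$ & $d^{1/2}M^{-3/4}$\\
$\ell_2$ & $d^{1/2}\epsilon^{-1}$ & $M/d^{1/2}$ & $d^{1/3}M^{-2/3}$\\
$\ell_\infty$ & $\epsilon^{-2}$ & $M^{1/2}$ & $M^{-1/2}$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have shown that the Lipschitz bound of \cite{AGCU} limits the capacity of a network by itself, with an exponent that is set by the outer norm. In dimensions that are at least logarithmic, unlimited depth raises the worst-case entropy above that of one hidden layer by logarithmic factors only. The same estimate forces the bound to exceed the best Lipschitz constant by a power of $M$ on noisy data. The exact exponents in a fixed dimension and the correct powers of the logarithm remain open.

\appendix

\subsection{Gaussian Widths}\label{App:Tools}

Fix $\V x_1,\ldots,\V x_M\in B^d$ and independent standard Gaussian variables $e_m$. The \emph{Gaussian width} of a set of functions is
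\[
\omega(\cG)=\E\sup_{h\in\cG}M^{-1/2}\sum_{m=1}^Me_mh(\V x_m).
\]
We use the following standard facts \cite[Chapters 2 and 5]{Wain}. Balls and covering numbers refer to $\|\cdot\|_M$.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item The functional $\omega$ is additive under sums of sets and is unchanged by taking closed convex hulls. It is at most $\delta\sqrt M$ on a ball of radius $\delta$. If $\rho$ is a fixed $1$-Lipschitz function, then $\omega(\rho\circ\cG)\le\omega(\cG)$.
\item If $\cG_1,\ldots,\cG_K$ lie in the unit ball, then $\omega(\bigcup_i\cG_i)\le\max_i\omega(\cG_i)+\sqrt{2\log K}$.
\item (Sudakov) $\log\cN(\cG,\epsilon)\le c\,\omega(\cG)^2/\epsilon^2$.
\item (Dudley) If $\cG$ lies in a ball of radius $R\ge\delta>0$, then $\omega(\cG)\le c\delta\sqrt M+c\int_\delta^R\sqrt{\log\cN(\cG,u)}\,\mathrm du$.
\end{enumerate}

\subsection{Proof of Proposition \ref{Prop:V}}\label{App:V}

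\begin{proof}
We take $\sigma'$ to be the right derivative. Define the \emph{padded variation} of a finite sequence as its total variation after a zero has been appended at each end. By the definition of $V$, the padded variation of $(\sigma'(s_1),\ldots,\sigma'(s_J))$ is at most $2V(\sigma)$ whenever $s_1\le\cdots\le s_J$. The cases $J=1,2,3$ and the triangle inequality give the Lipschitz property and (ii). For each $t$, we have that
\[
|\sigma'(-\infty)-\sigma'(t)|+|\sigma'(+\infty)-\sigma'(t)|\le\TV(\sigma).
\]
By averaging over $t\in[0,1]$, we may replace $\sigma'(t)$ by $\sigma(1)-\sigma(0)$. Hence $V(\sigma)\le\TV(\sigma)+|\sigma(1)-\sigma(0)|$, which completes (i).

By the classical description of second-order variation through divided differences, $2V(\sigma)$ is the supremum, over all finite grids, of the padded variation of the successive secant slopes of $\sigma$. Thus, $V$ is lower semicontinuous under pointwise convergence. It also does not increase when $\sigma$ is replaced by its linear interpolant on a grid, continued by constants. These interpolants approximate $\sigma$ locally uniformly. The derivative of an interpolant $\tilde\sigma$ is a compactly supported step function. Slicing its positive and negative parts into level sets gives $\tilde\sigma'=\sum_ja_j\mathbf 1_{I_j}$, with intervals $I_j$ and $\sum_j|a_j|=V(\tilde\sigma)$. This proves (iii).

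By (iii) and lower semicontinuity, it suffices to prove (iv) when $\sigma=\kappa_{[a,b]}$ and $g$ is a linear spline with finitely many knots. Up to a constant, $\kappa_{[a,b]}=\min(\max(\cdot,a),b)$. Since $V$ is invariant under the addition of constants and under changes of sign, it remains to show that $V(\max(g,0))\le V(g)$. The passage from $g$ to $\max(g,0)$ replaces the block of slopes of each component of $\{g<0\}$ by a zero. If the component is bounded, then the block begins with a negative slope and ends with a positive one, so a zero can be inserted into it without changing the padded variation. If it is unbounded, then the block is adjacent to an appended zero. In both cases, we then delete the other terms of the block, which cannot increase the variation.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Norm}}\label{App:Norm}

\begin{proof}
(i) If $C_p=0$, then $f$ is constant. Otherwise, let $\pi_l$ be the product in \eqref{Eq:Cp} over the first $l$ layers, with $\pi_0=1$. The rescaled states $(\V z_l-\V z_l(\V 0))/\pi_l$ are those of the network with the weights $\M W_l/\|\M W_l\|_F$ and the activations
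\[
t\mapsto\frac{\sigma_{n,l}\big(u_{n,l}+\pi_{l-1}\|\M W_l\|_F\,t\big)-\sigma_{n,l}(u_{n,l})}{\pi_l},\qquad u_{n,l}=\M w_{n,l}^T\V z_{l-1}(\V 0).
\]
These activations vanish at $0$ and have the seminorms $V(\sigma_{n,l})/\|\V\sigma_l\|_{\BV,p}$. The new network is thus $p$-normalized. It remains so when its last activation is multiplied by $C_p\le1$.

(ii) View each coordinate of a state as a function of $s$, and form the vector of their seminorms. In layer $k$, its Euclidean norm is $|\V u|\le1$. A matrix of Frobenius norm at most $1$ does not increase this norm, by the Cauchy--Schwarz inequality. Neither do the activations, by Proposition \ref{Prop:V}(iv). The same applies to the final multiplication by $\V b^T$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Collapse}}\label{App:Collapse}

Set $\eta=1/400$ and $\delta=\eta^2/2$. We first treat one block of layers.

\begin{lemma}\label{Lem:Block}
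Let $F$ be the composition of $2h+1$ normalized layers with continuously differentiable activations, where $h\ge1$. Let $G$ be the set of the points $\V y$ of the unit ball with $\|\mathrm DF(\V y)\|\ge1-\delta$. There is a segment $S$ in the unit ball of layer $h$ such that each point of $F(G)$ is within $2^{5-h}$ of the image of $S$ in layer $2h+1$.
\end{lemma}

\begin{proof}
We may assume that the compact set $G$ is not empty. Then $\|\M W_l\|\ge1-\delta$ for every $l$, and the singular-value decomposition gives
\[
\M W_l=\V a_l\V b_l^T+\M E_l,\qquad|\V a_l|\le1,\quad|\V b_l|=1,\quad\|\M E_l\|\le\sqrt{2\delta}=\eta.
\]

\textbf{Rigid Trajectories.} For $k\in\{0,h\}$, let $\xi_k$ map a state $\V z_k$ of layer $k$ to the scalar $\V b_{2h+1}^T\V z_{2h}$. We say that the trajectory that starts at $\V z_k$ is \emph{rigid} if $|\V z_k|\le1$ and $|\nabla\xi_k(\V z_k)|\ge0.9$. For $\V y\in G$, the chain rule gives
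\begin{equation}\label{Eq:GradG}
|\nabla\xi_h(\V z_h(\V y))|\ge|\nabla\xi_0(\V y)|\ge1-\delta-\eta\ge1-2\eta.
\end{equation}
The trajectory of $\V y$ is therefore rigid from layer $0$ and from layer $h$.

Let $\M D_l$ be the diagonal matrix of the derivatives of the activations along a trajectory, and set $g_l=\V b_{l+1}^T\M D_l\V a_l$. We have that $\|\M W_{l+1}\M D_l\M W_l\|\le|g_l|+2\eta$ and $|\V b_{l+1}^T\M D_l\M W_l|\le|g_l|+\eta$. All other factors of $\nabla\xi_k$ have norm at most $1$. Hence,
\begin{equation}\label{Eq:Gain}
|g_l|\ge|\nabla\xi_k(\V z_k)|-2\eta,\qquad k<l\le2h.
\end{equation}

\textbf{An Invariant Cone.} Consider two rigid trajectories that start in layer $k$, with the gains $g_l,g_l'$ and the differences $\V\Delta_l=\V z_l-\V z_l'$. By the mean-value theorem, $\V\Delta_l=\bar{\M D}_l\M W_l\V\Delta_{l-1}$, where each entry of the diagonal matrix $\bar{\M D}_l$ is the derivative of an activation at a point between its two arguments. Set $\bar g_l=\V b_{l+1}^T\bar{\M D}_l\V a_l$. Proposition \ref{Prop:V}(ii) and the Cauchy--Schwarz inequality give $|g_l-g_l'|\le1$ and $|g_l+g_l'-\bar g_l|\le1$. By \eqref{Eq:Gain}, the two gains have the same sign, so that
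\begin{equation}\label{Eq:Secant}
|\bar g_l|\ge|g_l|+|g_l'|-1\ge\tfrac12.
\end{equation}
Set $\alpha_l=|\V b_{l+1}^T\V\Delta_l|$, and call the pair \emph{aligned} at $l$ if $\alpha_l\ge|\V\Delta_l|/4$. For $k<l\le2h$, we have that
\[
|\V\Delta_l|\le\alpha_{l-1}+\eta|\V\Delta_{l-1}|,\qquad\alpha_l\ge|\bar g_l|\alpha_{l-1}-\eta|\V\Delta_{l-1}|.
\]
If the pair is aligned at $l-1$, then
\begin{equation}\label{Eq:Cone}
\alpha_l\ge\frac{|\bar g_l|-4\eta}{1+4\eta}|\V\Delta_l|\ge(|\bar g_l|-8\eta)|\V\Delta_l|,
\end{equation}
and it is aligned at $l$. Otherwise, $|\V\Delta_l|\le|\V\Delta_{l-1}|/2$. Consequently,
\begin{equation}\label{Eq:Dich}
\text{the pair is aligned at $l$, or }\ |\V\Delta_l|\le2^{1+k-l}.
\end{equation}
With $l=2h$, this yields
\begin{equation}\label{Eq:Graph}
|\V\Delta_{2h+1}|\le|\V\Delta_{2h}|\le4\,|\xi_k(\V z_k)-\xi_k(\V z_k')|+2^{1-h}.
\end{equation}

\textbf{Choice of the Segment.} Let $\V y^-$ and $\V y^+$ minimize and maximize $\xi_0$ over $G$. Let $S$ join $\V z_h(\V y^-)$ to $\V z_h(\V y^+)$. If the length of $S$ is at most $2^{2-h}$, then $\xi_0$ varies by at most $2^{2-h}$ on $G$. By \eqref{Eq:Graph}, the set $F(G)$ is then within $2^{5-h}$ of $F(\V y^+)$, as required.

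Otherwise, \eqref{Eq:Dich} with $k=0$ shows that the trajectories of $\V y^\pm$ are aligned at $h-1$. For this pair, \eqref{Eq:GradG}--\eqref{Eq:Secant} give $|\bar g_h|\ge1-8\eta$. By \eqref{Eq:Cone}, the unit direction $\V u$ of $S$ satisfies $|\V b_{h+1}^T\V u|\ge1-16\eta$. At each endpoint of $S$, we have that $\nabla\xi_h=\M W_{h+1}^T\V v$ for some $|\V v|\le1$, and \eqref{Eq:GradG} forces $|\V a_{h+1}^T\V v|\ge1-3\eta$. Therefore,
\[
|\V u^T\nabla\xi_h|\ge(1-3\eta)(1-16\eta)-\eta\ge1-20\eta
\]
at both endpoints. The restriction of $\xi_h$ to the line through $S$ has seminorm at most $1$, by Proposition \ref{Prop:Norm}(ii). By Proposition \ref{Prop:V}(ii), its derivative has the same sign at both endpoints and has modulus at least $1-40\eta=0.9$ all along $S$. Thus, every point of $S$ starts a rigid trajectory. For $\V y\in G$, the intermediate-value theorem provides a point of $S$ at which $\xi_h$ equals $\xi_0(\V y)$. We conclude by \eqref{Eq:Graph} with $k=h$.
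\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Collapse}]
If we mollify an element of $\cA$ and subtract its value at $0$, then we obtain a smooth element of $\cA$ that is uniformly as close to the original as we wish. It thus suffices to prove the statement for smooth activations, with $\epsilon/2$ in place of $\epsilon$.

Divide the first $T=J(2h+1)$ layers into $J$ blocks, and apply Lemma \ref{Lem:Block} to each. Let $Z_j$ consist of the origin, which is the image of a degenerate segment, and of the images of the first $j$ segments at the end of block $j$. Let $d_j$ be the largest distance from a state $\V z_{j(2h+1)}(\V x)$ to $Z_j$, so that $d_0=1$.

Let $\V z$ be a state that enters block $j$, and let $\V y$ be a nearest point of $Z_{j-1}$. If the segment from $\V z$ to $(\V y+\V z)/2$ meets the set $G$ of this block, then $F(\V z)$ is within $d_{j-1}/2+2^{5-h}$ of $Z_j$. If it does not, then $\|\mathrm DF\|<1-\delta$ on one half of the segment from $\V z$ to $\V y$, and $|F(\V z)-F(\V y)|\le(1-\delta/2)d_{j-1}$. In both cases, $d_j\le(1-\delta/2)d_{j-1}+2^{5-h}$. Hence,
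\[
d_J\le e^{-\delta J/2}+2^{6-h}/\delta,
\]
which is at most $\epsilon/2$ for suitable $J,h\le c\log(e/\epsilon)$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Depth}}\label{App:Depth}

\begin{proof}
\textbf{Iterated Hulls.} Let $r\in[1/2,1]$ be given by \eqref{Eq:r}. The \emph{$r$-hull} of a set consists of the finite sums $\sum_ia_ih_i$ of its elements with $\sum_i|a_i|^r\le1$. Define
\[
\cH_0=\{\V x\mapsto\V w^T\V x:|\V w|\le1\},\qquad\cH_{l+1}=\{\rho\circ u:\rho\in\cA,\ u\text{ in the $r$-hull of }\cH_l\}.
\]
These sets increase with $l$, are stable under multiplication by $[-1,1]$, and consist of functions bounded by $1$ on $B^d$.

In a $p$-normalized network, $\V b^T\V z_l$ lies in the $r$-hull of $\cH_l$ whenever $|\V b|\le1$. This is clear for $l=0$. If it holds for $l-1$, then the $n$th coordinate of $\V z_l$ equals $V(\sigma_{n,l})|\M w_{n,l}|\,h_n$ for some $h_n\in\cH_l$, and H\"older's inequality gives
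\[
\big\|\big(b_nV(\sigma_{n,l})|\M w_{n,l}|\big)_n\big\|_r\le|\V b|\;\big\|(V(\sigma_{n,l}))_n\big\|_p\,\|\M W_l\|_F\le1.
\]
Hence $\cG_T\subset\cH_{T+1}$, and it suffices to prove \eqref{Eq:Depth} for $\cH_T$.

\textbf{Global Widths.} Let $\cK_l$ be the convex hull of $\cH_l$. We have that $\omega(\cK_0)\le1$. By Proposition \ref{Prop:V}(iii), the set $\cK_{l+1}$ lies in the closed convex hull of the sets $\pm\kappa_I\circ\cK_l$ with $I\subset[-1,1]$. Rounding the endpoints of $I$ to multiples of $1/M$ changes $\kappa_I$ by at most $2/M$ and leaves at most $cM^2$ intervals. By (G1) and (G2), $\omega(\cK_{l+1})\le\omega(\cK_l)+c\sqrt{\log(eM)}$, so that
\[
\omega(\cK_T)\le cT\sqrt{\log(eM)}.
\]
By (G3), this settles the case $d\epsilon^2\ge1$. From now on, we assume that $d\epsilon^2<1$ and set
\[
\Lambda=\log(eM/\epsilon),\qquad k=\lceil H_p(\epsilon)/d\rceil.
\]
Since $H_p(\epsilon)/d=(d\epsilon^2)^{-p/(p+2)}\ge1$, we have that
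\begin{equation}\label{Eq:k}
kd\le2H_p(\epsilon),\qquad k^{-2/p}\epsilon^{-2}\le H_p(\epsilon),\qquad\log k\le c\Lambda.
\end{equation}
Let $\mathcal L\supset\cK_T$ be the set of the functions $\varphi\circ u$, where $u\in\cK_T$ and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. On $[-1,1]$, these functions $\varphi$ have uniform entropy at most $c/s$ at scale $s$. Together with (G3), this gives $\log\cN(\mathcal L,s)\le cT^2\Lambda/s^2$ for $s\le1$. By (G4) with $\delta=M^{-1/2}$,
\[
\omega(\mathcal L)\le\Omega,\qquad\text{where }\Omega=cT\Lambda^{3/2}\ge1.
\]

\textbf{Splitting an Activation.} Let $\rho\in\cA$ and $1\le n\le k$. Since $\rho'$ has total variation at most $2$, the line can be cut into at most $2n+1$ intervals on each of which $\rho'$ oscillates by at most $1/n$. We freeze $\rho'$ on each interval and obtain
\begin{equation}\label{Eq:Split}
\rho=\bar\rho+\varphi/n.
\end{equation}
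Here, $\bar\rho$ and $\varphi$ are $1$-Lipschitz and vanish at $0$, and $\bar\rho$ is a linear spline with at most $2n$ knots. By rounding its knots and slopes, we approximate $\bar\rho$ within $M^{-1/2}$ on $[-4n^2,4n^2]$ by a $1$-Lipschitz function $\tilde\rho$ from a fixed list of size $\exp(cn\Lambda)$.

\textbf{Cells of Small Width.} For $0\le l\le T$ and integers $1\le n\le k$, set
\[
\cH_{l,n}=\{\beta^{1/r}h:\ 0\le\beta<n+1,\ h\in\cH_l\}.
\]
We claim that, for an absolute constant $c_1$, the set $\cH_{l,n}$ is covered by at most $\exp(c_1n(d+l)\Lambda)$ sets of Gaussian width at most $7n(l+1)\Omega$. We call these sets cells.

For $l=0$, the weight vectors lie in a ball of radius $(n+1)^{1/r}\le4n^2$ in $\R^d$. We cover it by $(cn^2\sqrt M)^d$ balls of radius $M^{-1/2}$, each of which gives a cell with $\omega\le1$.

Assume the claim for some $l<T$ and all $n$. By the dilation invariance of $\cA$, each element of $\cH_{l+1,n}$ can be written as
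\[
\rho\circ u,\qquad\rho\in\cA,\quad u=\sum_i\beta_i^{1/r}h_i,\quad h_i\in\cH_l,\quad\beta_i\ge0,\quad\sum_i\beta_i<n+1.
\]
A term with $\beta_i\ge1$ belongs to $\cH_{l,n_i}$, where $n_i=\lfloor\beta_i\rfloor$. These positive integers have sum at most $n$, so there are at most $2^n$ possible sequences $(n_i)$. For each sequence, there are at most $\exp(c_1n(d+l)\Lambda)$ ways of choosing one cell for each term. The remaining terms satisfy $\beta_i^{1/r}\le\beta_i$, so their sum lies in $2n\cK_l$. By (G1), the function $u$ thus lies in one of at most $2^n\exp(c_1n(d+l)\Lambda)$ sets $\mathcal U$ with
\[
\omega(\mathcal U)\le7n(l+1)\Omega+2n\Omega.
\]
Because $r\ge1/2$, we also have that $u\in4n^2\cK_l$. With \eqref{Eq:Split}, it follows that
\[
\rho\circ u\in\tilde\rho\circ\mathcal U+4n\mathcal L+\{h:\|h\|_M\le M^{-1/2}\}.
\]
By (G1), the Gaussian width of this set is at most $\omega(\mathcal U)+4n\Omega+1\le7n(l+2)\Omega$. The number of pairs $(\tilde\rho,\mathcal U)$ is at most $\exp(c_1n(d+l+1)\Lambda)$ if $c_1$ is large enough. This proves the claim.

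Finally, $\cH_T\subset k^{-1-1/p}\cH_{T,k}$. Each rescaled cell has Gaussian width at most $7(T+1)\Omega k^{-1/p}$. We apply (G3) to each of them and obtain
\[
\log\cN(\cH_T,\epsilon)\le c_1k(d+T)\Lambda+cT^4\Lambda^3k^{-2/p}\epsilon^{-2}.
\]
The result follows from \eqref{Eq:k}.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Fit}}\label{App:Fit}

We sample the weights from a Gaussian law that is tilted toward the labels, in the spirit of a Riesz product.

\begin{proof}
By increasing $c_0$, we may assume that $M$ is as large as needed. Let $\M X$ be the matrix with the columns $\V x_m$. The restricted isometry property \cite[Theorem 5.65]{Ver} states that, if $s\log(eM)\le d/c$, then, with probability at least $1-2e^{-d/c}$,
\begin{equation}\label{Eq:RIP}
|\M X\V v|^2\ge|\V v|^2/2\quad\text{for all $\V v$ with at most $s$ nonzero entries.}
\end{equation}
Set $q=\lfloor\theta d/\log M\rfloor$. We choose the absolute constant $\theta\le1$ so small that $s=2q+1$ is admissible and $q\le M/2$. For large $c_0$, we have that $q\ge1$, and hence $d/q\le c\log M$. Assume \eqref{Eq:RIP}. It implies, in particular, that the mutual distances of the points are at least $1$.

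Let $\psi$ be the triangular probability density on $[-1/2,1/2]$. The hidden neurons all have the activation
\[
\phi(t)=\cos(t)\left(\frac{\sin(t/4)}{t/4}\right)^2=\mathrm{Re}\int e^{\mathrm i(1+s)t}\psi(s)\,\mathrm ds.
\]
It satisfies $|\phi|\le1$ and $|\phi''(t)|\le c/(1+t^2)$, so that $\|\phi\|_{\BV}\le c$. Given the labels, define
\[
U(\V w)=\sum_Su_S\,e^{\mathrm i\V w^T\M X\mathbf 1_S},\qquad u_S=\left(2\binom M{|S|}\right)^{-1/2}\prod_{m\in S}y_m,
\]
where $S$ runs over the subsets of $\{1,\ldots,M\}$ of size $q-1$ or $q$. Note that $\sum_Su_S^2=1$. Let $\V w$ be a centered Gaussian vector with covariance $\tau^2\M I$, where $\tau^2=48\log M$. Then,
\begin{equation}\label{Eq:Expand}
\E\big[|U(\V w)|^2\phi(\V w^T\V x_m)\big]=\sum_{S,S'}u_Su_{S'}K_m(\mathbf 1_S-\mathbf 1_{S'}+\mathbf 1_{\{m\}}),
\end{equation}
where $K_m(\V v)=\int\exp\big(-\tau^2|\M X(\V v+s\mathbf 1_{\{m\}})|^2/2\big)\psi(s)\,\mathrm ds$.

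Each argument $\V v$ in \eqref{Eq:Expand} is an integer vector. For $|s|\le1/2$, the vector $\V v+s\mathbf 1_{\{m\}}$ has norm at least $|\V v|/2$ and at most $2q+1$ nonzero entries. By \eqref{Eq:RIP}, $K_m(\V v)\le M^{-3|\V v|^2}$. For a fixed $\V v$, each of $S$ and $S'$ determines the other, so the corresponding products $|u_Su_{S'}|$ sum to at most $1$. The terms with $\V v\ne\V 0$ therefore contribute at most
\[
\Big(\sum_{j\in\mathbb Z}M^{-3j^2}\Big)^M-1\le cM^{-2}.
\]
The terms with $\V v=\V 0$ are those with $|S|=q-1$, $m\notin S$, and $S'=S\cup\{m\}$. Their sum is $ay_m$, where
\[
a=\frac{K_m(\V 0)\binom{M-1}{q-1}}{2\sqrt{\binom M{q-1}\binom Mq}}=K_m(\V 0)\frac{\sqrt{q(M-q+1)}}{2M}\ge\frac1{c\tau}\sqrt{\frac qM}.
\]
The number $a\le1$ does not depend on $m$, because $|\V x_m|=1$. The same expansion shows that $\E|U(\V w)|^2=1+O(M^{-2})$.

We have that $|U|^2\le2M^q\le2e^d$, while the event $|\V w|>3\tau\sqrt d$ has probability at most $e^{-2d}$. Discarding this event changes both expectations by at most $2e^{-d}=O(M^{-2})$. Let $\nu$ be the probability measure whose density with respect to the Gaussian law is proportional to $|U|^2$ on the ball of radius $3\tau\sqrt d$ and vanishes elsewhere. For all $m$,
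\[
\Big|\int\phi(\V w^T\V x_m)\,\mathrm d\nu(\V w)-ay_m\Big|\le cM^{-2}\le a/4.
\]
Draw $N=\lceil ca^{-2}\log M\rceil\le c(M/d)\log^3M$ independent vectors $\V w_n$ from $\nu$. By Hoeffding's inequality and a union bound, some draw satisfies
\[
\Big|\frac1{Na}\sum_{n=1}^N\phi(\V w_n^T\V x_m)-y_m\Big|\le\frac12,\qquad m=1,\ldots,M.
\]
The output activation $t\mapsto\max(-1,\min(2t,1))$, whose norm is $5$, turns this into an exact interpolation. The Lipschitz bound of the network is at most
\[
3\tau\sqrt{dN}\cdot cN^{1/p}\cdot\frac1{a\sqrt N}\cdot5\le c\tau^2\sqrt{dM/q}\;N^{1/p}\le c\,Q_p(M)\log^5M.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Entropy}}\label{App:Entropy}

\begin{proof}[Proof of the upper bound]
We first work with an empirical norm. The constant $f(\V 0)$ can be rounded to a multiple of $\epsilon$. By Proposition \ref{Prop:Norm}(i), it then suffices to cover the $p$-normalized networks. Let $T$ be given by Theorem \ref{Thm:Collapse}, and let $K=\lceil2\log_2(2/\epsilon)\rceil$. The networks of depth at most $T+K$ belong to $\cG_{T+K}$ and are covered by Proposition \ref{Prop:Depth}. Consider a deeper one, and write $f=\Phi\circ\V z_T$.

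\textbf{A Few Scalar Features.} Let $\V b_l$ be a leading right singular vector of $\M W_l$. The square of the second singular value of $\M W_l$ is at most $1/2$. The differences between two trajectories thus satisfy
\begin{equation}\label{Eq:Half}
|\V\Delta_l|^2\le|\V b_l^T\V\Delta_{l-1}|^2+\tfrac12|\V\Delta_{l-1}|^2.
\end{equation}
For $j=1,\ldots,K$, let $\chi_j$ map a state of layer $T$ to $\V b_{T+j}^T\V z_{T+j-1}$, and set $\V\chi=(\chi_1,\ldots,\chi_K)$. We equip $\R^K$ with the norm given by $|\V\zeta|_*^2=\sum_j2^{j-K}\zeta_j^2$, whose weights sum to at most $2$. By iterating \eqref{Eq:Half}, we find that, for $\V y,\V y'$ in the unit ball of layer $T$,
\begin{equation}\label{Eq:Feature}
|\Phi(\V y)-\Phi(\V y')|\le|\V\chi(\V y)-\V\chi(\V y')|_*+\epsilon.
\end{equation}

\textbf{Replacing the Deep Layers.} Parametrize each segment of Theorem \ref{Thm:Collapse} affinely by $[0,2]$, so that the speed is at most $1$. Let $\Gamma_i(s)$ be the resulting curves in layer $T$. Following McShane's extension formula, define
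\begin{equation}\label{Eq:Psi}
\Psi(\V\zeta)=\inf_{i,\,s\in[0,2]}\Big(\Phi(\Gamma_i(s))+|\V\zeta-\V\chi(\Gamma_i(s))|_*\Big).
\end{equation}
Let $\V y=\V z_T(\V x)$. By \eqref{Eq:Feature}, $\Psi(\V\chi(\V y))\ge\Phi(\V y)-\epsilon$. Since $\V y$ is within $\epsilon$ of one of the curves, we also have that $\Psi(\V\chi(\V y))\le\Phi(\V y)+3\epsilon$. Hence, $f$ is uniformly within $3\epsilon$ of $\Psi\circ\V\chi\circ\V z_T$.

Formula \eqref{Eq:Psi} involves at most $c\log^2(e/\epsilon)$ univariate functions $\Phi\circ\Gamma_i$ and $\chi_j\circ\Gamma_i$. On $[0,2]$, they are bounded by $1$, and Proposition \ref{Prop:Norm}(ii) shows that they are $1$-Lipschitz with derivatives of total variation at most $2$. For such a function, cut $[0,2]$ into $O(\epsilon^{-1/2})$ intervals, each of length at most $\sqrt\epsilon/2$, on which the derivative oscillates by at most $\sqrt\epsilon$. Linear interpolation then has error at most $\epsilon/2$. By rounding the parameters of the interpolant, we obtain a uniform $\epsilon$-net whose size has logarithm at most $c\epsilon^{-1/2}\log(e/\epsilon)$.

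Replace each univariate function in \eqref{Eq:Psi} by its approximation from this net. The resulting function $\tilde\Psi$ is within $3\epsilon$ of $\Psi$ and is still $1$-Lipschitz for $|\cdot|_*$. Next, replace each of the $K$ functions $\chi_j\circ\V z_T\in\cG_{T+K}$ by an element of an $\epsilon$-net for $\|\cdot\|_M$. This adds an error of at most $\sqrt2\epsilon$. Altogether,
\begin{align}
\log\cN(\cF_p,\|\cdot\|_M,9\epsilon)&\le c\epsilon^{-1/2}\log^3(e/\epsilon)+cK(T+K)^4\log^3(eM/\epsilon)H_p(\epsilon)\nonumber\\
&\le c\,H_p(\epsilon)\log^{12}(eM/\epsilon).\label{Eq:Emp}
\end{align}

\textbf{General Measures.} Let $n\ge2$ elements of $\cF_p$ be $\epsilon$-separated in $L_2(P)$. By Hoeffding's inequality, they are $(\epsilon/2)$-separated on some sample of size $M\le c\epsilon^{-4}\log n$. By \eqref{Eq:Emp} and \eqref{Eq:Scale},
\[
\log n\le c\,H_p(\epsilon)\log^{12}(c\epsilon^{-5}\log n).
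\]
Since $H_p(\epsilon)\le\epsilon^{-2}$, this implies that $\log n\le c\epsilon^{-3}$. We substitute this estimate into the right-hand side and obtain \eqref{Eq:Upper}.
\end{proof}

The lower bounds of Theorems \ref{Thm:Entropy} and \ref{Thm:Rate} both rest on Lemma \ref{Lem:Cube}.

\begin{lemma}\label{Lem:Cube}
There is an absolute constant $c_2\ge1$ with the following property. Let $\epsilon\in(0,1)$ and $\Lambda=\log(e/\epsilon)$. If $d\ge c_2\Lambda$ and $1\le n\le H_p(\epsilon)/(c_2\Lambda^{10})$, then there are $n$ points of $B^d$ on which every pattern in $\{\pm4\epsilon\}^n$ is realized by a network of $\cF_p$ with at most one hidden layer.
\end{lemma}

\begin{proof}
Set $t=\sqrt{c_2}\Lambda^5$. By \eqref{Eq:Scale}, $n\le H_p(t\epsilon)$, which means that $Q_p(n)\le1/(t\epsilon)$. We also have that $n\le\epsilon^{-2}$, so that $\log n\le2\Lambda$. If $n>d$, then we apply Proposition \ref{Prop:Fit} with $M=n$. If $n\le d$, then we take orthonormal points and a single neuron, with the weight $\sum_my_m\V x_m$ and the output activation of Appendix \ref{App:Fit}. In both cases, every sign pattern is realized in $cQ_p(n)\Lambda^5\cF_p$. For large $c_2$, this set is contained in $(4\epsilon)^{-1}\cF_p$.
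\end{proof}

\begin{proof}[Proof of the lower bound]
Let $n=\lfloor H_p(\epsilon)/(c_2\Lambda^{10})\rfloor$. If $n=0$, then the constants $\pm1$ show that the entropy is at least $\log2$, which suffices. Otherwise, let $P$ be uniform on the points of Lemma \ref{Lem:Cube}. By the Gilbert--Varshamov bound, there are at least $e^{n/8}$ patterns of which any two differ in at least $n/4$ places. The corresponding functions are $4\epsilon$-separated in $L_2(P)$, so the entropy is at least $n/8$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Labels}}\label{App:Labels}

\begin{proof}
Item (ii) is part of Proposition \ref{Prop:Fit}. On the same event, the caps $\{\V x\in B^d:\V x_m^T\V x>7/8\}$ are disjoint, because they lie in the open balls of radius $1/2$ around the points $\V x_m$. The function $8\sum_my_m\mathrm{ReLU}(\V x_m^T\V x-7/8)$ therefore proves (iii).

For (i), we fix the points and set $C=Q_p(M)/(c_3\log^{18}M)$, where $c_3$ is a large absolute constant. Once $c_3$ is chosen, we take $c_0$ so large that $C\ge1$. Suppose that a network with $C_p\le C$ has a mean squared error of at most $1/4$. Then $|f(\V x_m)|\le3/2$ for some $m$, so that $|f(\V 0)|\le3C$ and $f\in3C\cF_p$. By \eqref{Eq:Upper} and \eqref{Eq:Scale},
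\[
\log\cN(3C\cF_p,\|\cdot\|_M,\tfrac1{10})\le c\,H_p\Big(\frac1{30C}\Big)\log^{12}M\le c\,c_3^{-2/3}M\le\frac M{60}.
\]
The label vector is within $0.6$ of a center of this cover. It thus disagrees with the signs of that center in at most $0.36M$ places. By Hoeffding's inequality, this has probability at most $e^{-M/30}$ for each center. Hence, (i) fails with probability at most $e^{-M/60}\le e^{-d/60}$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Rate}}\label{App:Rate}

\begin{proof}
Write $\epsilon=\epsilon_M$ and $\Lambda=\log(eM)$. Note that $M^{-3/4}\le\epsilon^2<1$.

\textbf{Upper Bound.} We first condition on the inputs. The error $h=\hat f-f_0$ satisfies
\[
\|h\|_M^2\le\frac2M\sum_me_mh(\V x_m)+\frac1M.
\]
By Theorem \ref{Thm:Entropy}, the set $\cF_p-f_0$ has an $\epsilon$-net for $\|\cdot\|_M$ whose size has logarithm at most $cM\epsilon^2\Lambda^{12}$. We split each element of this set into a nearest point of the net and a remainder. Let $\mathcal R$ consist of all remainders and of $0$. Then,
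\[
M^{-1/2}\sum_me_mh(\V x_m)\le(\|h\|_M+\epsilon)Z+Z'.
\]
Here, $Z$ is the largest modulus of a family of standard Gaussian variables indexed by the net, and $Z'\ge0$ has mean $\omega(\mathcal R)$. We have that $\E Z^2\le cM\epsilon^2\Lambda^{12}$. By \eqref{Eq:Upper} and \eqref{Eq:Scale}, $\log\cN(\mathcal R,u)\le c\Lambda^{12}M\epsilon^4/u^2$ for $1/M\le u\le\epsilon$. Thus, (G4) gives $\E Z'\le c\sqrt M\epsilon^2\Lambda^7$. It follows that
\[
\E\|h\|_M^2\le c\big(\epsilon^2+\E Z^2/M+\E Z'/\sqrt M\big)\le c\epsilon^2\Lambda^{12}.
\]
To pass to $L_2(P)$, we use \cite[Theorem 11.2]{GKKW}. For a class $\cG$ of functions bounded by $4$, it gives
\[
\Pr\big(\exists h\in\cG:\ \|h\|_{L_2(P)}>2\|h\|_M+u\big)\le3\sup\cN(\cG,\|\cdot\|_{2M},u/c)\,e^{-Mu^2/c},
\]
where the supremum is over the samples of size $2M$. For $\cG=\cF_p-f_0$ and $u\ge c\epsilon\Lambda^6$, the right-hand side is at most $3e^{-Mu^2/c}$, by Theorem \ref{Thm:Entropy}. Integrating this tail completes the upper bound.

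\textbf{Lower Bound.} Let $n=\max(1,\lfloor M\epsilon^2/(c_2\Lambda^{10})\rfloor)$ and $a=\sqrt{n/M}\le\epsilon$. There are $n$ points on which $\cF_p$ realizes every pattern in $\{\pm a\}^n$. For $n=1$, constants suffice. For $n\ge2$, we scale down the networks of Lemma \ref{Lem:Cube}. Let $P$ be uniform on these points. If two patterns differ in one place, then the Kullback--Leibler divergence between the laws of the data is $(M/n)(2a)^2/2=2$. Under this condition, Assouad's lemma \cite[Theorem 2.12]{Tsy} states that every estimator makes at least $n/c$ sign errors, in expectation, for some pattern. Each error contributes at least $a^2/n$ to the squared loss. The risk is therefore at least $a^2/c\ge\epsilon^2/(c\Lambda^{10})$.
\end{proof}

\end{document}
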